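\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nr}[1]{\|#1\|_\rho}
\newcommand{\ir}[2]{\langle #1,#2\rangle_\rho}
\newcommand{\Lp}[1]{\left\|#1\right\|_{L^p}}
\newcommand{\SGDA}{\textsf{SGDA}}
\newcommand{\SGD}{\textsf{SGD}}

\title{The Exact Complexity of Unmodified Gradient Descent Ascent\\ in Heavy-Tailed Nonconvex-Strongly-Concave Min-Max Optimization}
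\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent ascent (\SGDA) converges on nonconvex-strongly-concave problems even if the gradient noise has only a finite $p$-th moment, $p\in(1,2]$. Zhu, Xu and Ji recently proved this, using large batches, with a sample bound of order $\kappa^{3p/(2(p-1))}\eps^{-2p/(p-1)}$, where $\kappa$ is the condition number. They conjectured that the exponent of $\eps$ cannot be improved. In this work, we determine the complexity of unmodified \SGDA{} in all parameters at once. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma\ge\eps$ the noise level. The best step-size schedule needs
\[
\Theta\bigg(\Big(\frac{\sigma\sqrt{\kappa L\Delta}}{\eps^2}+\frac{\kappa\sigma}{\eps}\Big)^{\frac{p}{p-1}}\bigg)
\]
samples to make the gradient of the primal function $\eps$-small. Our upper bound divides the known exponent of $\kappa$ in the leading term by three. It uses one sample per step, has no logarithmic factor, and allows convex regularizers in both variables. Our lower bound holds for all nonnegative step sizes and all batch sizes chosen independently of the samples, whichever iterate is returned. In particular, it proves the conjecture.
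\end{abstract}

\section{Introduction}

We study the regularized min-max problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}F(x,y),\qquad F(x,y):=f(x,y)+r(x)-h(y),
\end{equation}
in the nonconvex-strongly-concave (NC-SC) setting. Here $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $r,h$ are proper, closed and convex. Problems of this kind appear in robust training and AUC maximization. The basic method for them is stochastic gradient descent ascent,
\begin{equation}\label{eq:sgda}
x_{t+1}=\prox_{\eta_{x,t}r}\big(x_t-\eta_{x,t}\,g_{x,t}\big),\qquad
y_{t+1}=\prox_{\eta_{y,t}h}\big(y_t+\eta_{y,t}\,g_{y,t}\big),\tag{\SGDA}
\end{equation}
where $(g_{x,t},g_{y,t})$ is the average of $B_t$ stochastic gradients of $f$ at $(x_t,y_t)$. We assume that the noise is \emph{heavy-tailed}: its $p$-th moment is at most $\sigma^p$ for some $p\in(1,2]$, and its variance may be infinite. Throughout,
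\[
\kappa:=L/\mu,\qquad q:=p/(p-1)\ge2 .
\]

Most methods for heavy-tailed noise clip or normalize the gradient. Zhu, Xu and Ji~\cite[Theorem~3.3]{ZXJ} showed that \SGDA{} converges without either device. For $r=h=0$, a step-size ratio $\eta_y/\eta_x\asymp\kappa^2$ and batches of size polynomial in $\kappa$ and $1/\eps$, they find an $\eps$-stationary point of the primal function with $\mathcal O(\kappa^{3q/2}\eps^{-2q})$ samples. The power of $\kappa$ is large. It equals $4.5$ at $p=3/2$ and $9$ at $p=6/5$, while the lower bound in the same paper has the factor $\kappa^{1/3}$. This suggests our first question.
\begin{center}
\emph{Q1: How small can the dependence on $\kappa$ be if the stochastic gradients are never modified?}
\end{center}

The same paper gives normalized methods whose cost is of order $\eps^{-q-2}$, which is less than $\eps^{-2q}$ when $p<2$. Its authors expect $\eps^{-2q}$ to be unimprovable for \SGDA. They note, however, that the available lower bound for \SGD~\cite{FHL} does not apply to mini-batches. Moreover, a lower bound for minimization cannot show what the noise in the maximizing player costs. This leads to our second question.
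\begin{center}
\emph{Q2: How many samples does \SGDA{} need, jointly in $\kappa$ and $\eps$, under the best step sizes and batch sizes?}
\end{center}

\subsection{Contributions}
We answer both questions up to factors that depend only on $p$. Table~\ref{tab:main} summarizes the results.
\begin{itemize}
\item \emph{Upper bounds.}
\begin{itemize}
\item With batch size one and piecewise constant step sizes, \SGDA{} solves Problem~\eqref{eq:problem} with $\mathcal O(\kappa^{q/2}\eps^{-2q}+\kappa^q\eps^{-q})$ samples (Theorem~\ref{thm:upper}). \textbf{The factor $\kappa^{3q/2}$ of~\cite{ZXJ} is replaced by its cube root.}
\item With constant step sizes and the averaged criterion of~\cite{ZXJ}, the leading factor for $p<2$ drops from $\kappa^{3q/2}$ to $\kappa^q$ (Theorem~\ref{thm:constant}).
\end{itemize}
\item \emph{Lower bounds.} We construct one instance on which every nonnegative schedule chosen independently of the samples needs $\Omega(\kappa^{q/2}\eps^{-2q})$ samples before any of its iterates is $\eps$-stationary (Theorem~\ref{thm:lower}). A standard two-point argument gives the term $\kappa^q\eps^{-q}$. \textbf{The upper and lower bounds match in $\kappa$, $\eps$, $\sigma$, $L$ and the initial gap} (Corollary~\ref{cor:exact}).
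\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Samples} & \textbf{Unmodified} & \textbf{Regularizers}\\\hline\hline
$\SGDA_{\rm Clip}$~\cite{Ha} & $\mathcal O(\kappa^{q+2}\eps^{-q-2})$ & no & no\\\hline
\textsf{N$^2$SBA}~\cite{LL} & $\widetilde{\mathcal O}(\kappa^{q+1}\eps^{-q-2})$ & no & no\\\hline
\textsf{Stoc-TRGDAM}~\cite{ZXJ} & $\mathcal O(\kappa^{q+2}\eps^{-q-2})$ & no & yes\\\hline
\textsf{Stoc-TRGDAmax}~\cite{ZXJ} & $\widetilde{\mathcal O}(\kappa^{q+1}\eps^{-q-2})$ & no & yes\\\hline\hline
\SGDA, large batches~\cite{ZXJ} & $\mathcal O(\kappa^{3q/2}\eps^{-2q})$ & yes & no\\\hline
\SGDA, constant steps (Theorem~\ref{thm:constant}) & $\mathcal O(\kappa^{q}\eps^{-2q}+\kappa^{3q/2}\eps^{-q-2})$ & yes & yes\\\hline
\SGDA, staged steps (Theorem~\ref{thm:upper}) & $\mathcal O(\kappa^{q/2}\eps^{-2q}+\kappa^{q}\eps^{-q})$ & yes & yes\\\hline
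\SGDA, every schedule (Theorem~\ref{thm:lower}) & $\Omega(\kappa^{q/2}\eps^{-2q}+\kappa^{q}\eps^{-q})$ & yes & not needed\\\hline
\end{tabular}
\caption{\small Sample bounds for heavy-tailed NC-SC problems, with $q=p/(p-1)$. Only the dependence of the noise terms on $\kappa$ and $\eps$ is shown.}\label{tab:main}
\end{table}

\subsection{Related Work}
\paragraph{Min-max optimization under heavy-tailed noise}
The closest work is~\cite{ZXJ}. Besides the upper bounds in Table~\ref{tab:main}, it proves a lower bound $\Omega(\kappa^{1/3}\eps^{-q-2})$ for zero-respecting algorithms, and it treats nonconvex-concave problems. Ha~\cite{Ha} obtains high-probability guarantees for clipped \SGDA{} and shows that they fail without clipping. Liu and Luo~\cite{LL} combine a normalized outer step with a clipped inner loop.

\paragraph{The condition number under bounded variance}
For $p=2$, Lin, Jin and Jordan~\cite{LJJ} prove the bound $\mathcal O(\kappa^3\eps^{-4})$ for \SGDA{} with a step-size ratio of order $\kappa^2$. Li et al.~\cite{LFDJ} show that a ratio of order $\kappa$ is the right one for local convergence. The methods \textsf{SAPD+}~\cite{SAPD} and \textsf{SPDE}~\cite{SPDE} reach Moreau-envelope stationarity with $\mathcal O(\kappa\eps^{-4})$ samples. Zhou~\cite{Zhou} and Zhang, Wu and Yang~\cite{ZWY} prove matching lower bounds for zero-respecting algorithms. In their instances, progress passes through dual gradients of size $\eps/\sqrt\kappa$, and we use the same scaling. They use the noise to hide these gradients, whereas we use it to push the iterates uphill. Ha~\cite{Ha2} studies the limits of \SGDA{} under the weaker Polyak--\L ojasiewicz condition.

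\paragraph{Unmodified gradient methods under heavy-tailed noise}
For smooth nonconvex minimization, Fatkhullin, H\"ubler and Lan~\cite{FHL} prove the bound $\mathcal O(\eps^{-2q})$ for mini-batch \SGD. They also give a lower bound for batch size one and polynomially decaying steps. Liu~\cite{Liu} removes the batches from the upper bound. The idea there is to sum the descent inequality along the path and to take expectations only after raising it to the power $p/2$. Like~\cite{ZXJ}, we rely on this idea.

\section{Preliminaries}
\paragraph{Notations:}
We write $\|\cdot\|$ for the Euclidean norm, $z=(x,y)$, and $\Lp{X}:=(\E|X|^p)^{1/p}$. The proximal map is $\prox_{\eta r}(x):=\arg\min_{x'}\{\eta r(x')+\frac12\|x'-x\|^2\}$. The symbols $\lesssim$, $\asymp$, $\mathcal O$, $\Omega$, $\Theta$ hide factors that depend only on $p$, and $C$ denotes such a factor, which may change from line to line. Let
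\[
\Phi(x):=\max_y\{f(x,y)-h(y)\},\qquad \Psi:=\Phi+r,
\]
and let $y^\star(x)$ be the maximizer.

\begin{assum}\label{as:f}
The gradient of $f$ is $L$-Lipschitz on $\R^{d_x}\times\R^{d_y}$, and $f(x,\cdot)$ is $\mu$-strongly concave for every $x$. The functions $r,h$ are proper, closed and convex. The starting point $z_0\in\dom r\times\dom h$ satisfies
\[
\Psi(x_0)-\inf\Psi+\mu\|y_0-y^\star(x_0)\|^2\le\Delta .
\]
\end{assum}

\begin{assum}\label{as:noise}
A query at $z$ returns $\nabla f(z,\xi)$ for a fresh independent sample $\xi$. This estimator is unbiased, and both $\E\|\nabla_xf(z,\xi)-\nabla_xf(z)\|^p$ and $\E\|\nabla_yf(z,\xi)-\nabla_yf(z)\|^p$ are at most $\sigma^p$.
\end{assum}

These are the assumptions of~\cite{ZXJ}. The bound there depends on the larger initial quantity in which $\|y_0-y^\star(x_0)\|^2$ has weight $L$ instead of $\mu$.

It is known that $\nabla\Phi(x)=\nabla_xf(x,y^\star(x))$ and that $\nabla\Phi$ is $2\kappa L$-Lipschitz~\cite{LJJ,CZXL}. We measure stationarity by the norm of the gradient mapping,
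\[
\cG(x):=2\kappa L\,\Big\|x-\prox_{r/(2\kappa L)}\Big(x-\frac{\nabla\Phi(x)}{2\kappa L}\Big)\Big\| .
\]
For $r=0$ this is exactly $\|\nabla\Phi(x)\|$.

\section{Convergence of \SGDA{} under heavy-tailed noise}\label{sec:upper}

\subsection{Staged step sizes}
Algorithm~\ref{alg:main} is a single run of \SGDA{} whose step sizes change $\mathcal O(1+\log\kappa)$ times. Given $\eps>0$, let
\[
Q:=\Big\lceil1+\frac{L\Delta}{\eps^2}\Big\rceil,\qquad K:=1+\Big\lfloor\frac{\log_2\kappa}{10}\Big\rfloor,\qquad a_k:=2^{k-K}.
\]
Stage $k$ is described by three numbers:
\begin{equation}\label{eq:stages}
(\theta_k,\lambda_k,\tau_k):=
\begin{cases}
\big(1,\ 6L,\ Q/L\big),&k=0,\\
\big(1,\ 6\kappa La_1^8,\ 1/L\big),&k=1,\\
\big(a_k,\ 6\kappa La_k^8,\ 1/(\kappa La_k^9)\big),&2\le k\le K.
\end{cases}
\end{equation}
They determine its step-size ratio and its maximal length:
\begin{equation}\label{eq:lengths}
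\rho_k:=\frac{4\lambda_k}{\mu\theta_k^2},\qquad
n_k:=\bigg\lceil32L\rho_k\tau_k+\Big(\frac{\sigma\sqrt{\lambda_k\tau_k\rho_k}}{\theta_k^{3/2}\,\eps}\Big)^{q}\bigg\rceil .
\end{equation}

\begin{algorithm}[t]
\caption{\SGDA{} with staged step sizes}\label{alg:main}
\DontPrintSemicolon
\KwIn{Starting point $z_0$ and the parameters \eqref{eq:stages}--\eqref{eq:lengths}.}
Draw $J_0$ uniformly from $\{0,\dots,n_0-1\}$.\;
For $k=1,\dots,K$, independently draw $J_k$ uniformly from the integers in $(\theta_kn_k/2,\,n_k)$.\;
\For{$k=0,1,\dots,K$}{
From the current point, take $J_k$ steps of \eqref{eq:sgda} with $\eta_x=\tau_k/n_k$, $\eta_y=\rho_k\eta_x$ and batch size $1$.\;
}
\KwOut{The last primal iterate $x_{\rm out}$.}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold. For every $\eps>0$, Algorithm~\ref{alg:main} satisfies $\Lp{\cG(x_{\rm out})}\lesssim\eps$. On every run, the number of stochastic gradients it uses is at most
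\begin{equation}\label{eq:main}
\sum_{k=0}^Kn_k\ \lesssim\ \Big(\frac{\sigma\sqrt{\kappa L\Delta}}{\eps^2}+\frac{\kappa\sigma}{\eps}\Big)^{\frac p{p-1}}+\frac{\kappa L\Delta}{\eps^2}+\kappa^{3/2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Running the algorithm with $\eps/C$ in place of $\eps$ gives $\E\,\cG(x_{\rm out})\le\eps$ at the same order of cost. The whole schedule is drawn before the first query, so no step size depends on an observed gradient.

\paragraph{Comparison with related work}
The bound of~\cite[Theorem~3.3]{ZXJ} is at least of order
\[
\Big(\frac{\kappa^{3/2}\sigma\sqrt{L\Delta}}{\eps^2}\Big)^q+\frac{\kappa^2L\Delta}{\eps^2}.
\]
For $\eps^2\le L\Delta$, the noise term of~\eqref{eq:main} is smaller by a factor of order at least $\kappa^{q/2}$, and the other terms are no larger. For $\eps^2\le L\Delta/\kappa$ the factor is $\kappa^q$.

The leading term of \textsf{Stoc-TRGDAmax} and \textsf{N$^2$SBA} is $\kappa^{q+1}L\Delta\sigma^q\eps^{-q-2}$, up to logarithms. For $p<2$, our noise term is also at most of this order whenever
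\[
1\le L\Delta/\eps^2\le\kappa^{\frac{3p-2}{2-p}} .
\]
At $p=3/2$ this range extends to $\kappa^5$. At $p=2$, our leading term agrees with the lower bounds of~\cite{Zhou,ZWY}.

\subsection{Constant step sizes}
The theorem of~\cite{ZXJ} uses constant step sizes and averages the gradient norm over all iterates. Our analysis improves it in that form as well.

\begin{theorem}\label{thm:constant}
Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $\eps>0$. Set
\[
\bar n:=\bigg\lceil768\kappa^2+\Big(\frac{\kappa^{3/2}\sigma}{\eps}\Big)^q+\frac1Q\Big(\frac{\kappa\sigma\sqrt Q}{\eps}\Big)^q\bigg\rceil,\qquad n:=Q\bar n .
\]
Then \SGDA{} with $\eta_x=1/(L\bar n)$, $\eta_y=24\kappa^2\eta_x$ and batch size one satisfies $\frac1n\sum_{t<n}\E\,\cG(x_t)\lesssim\eps$. If $\eps^2\le L\Delta$, then
\[
n\lesssim\Big(\frac{\kappa\sigma\sqrt{L\Delta}}{\eps^2}\Big)^q+\frac{L\Delta}{\eps^2}\bigg(\kappa^2+\Big(\frac{\kappa^{3/2}\sigma}{\eps}\Big)^q\bigg).
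\]
\end{theorem}

The proof is in Appendix~\ref{app:constant}. For $p<2$ we have $2q>q+2$, so the factor $\kappa^{3q/2}$ survives only in a term of lower order in $1/\eps$.

\subsection{Proof sketch of Theorem~\ref{thm:upper}}
\paragraph{An envelope in both variables}
The usual analysis tracks $\|y_t-y^\star(x_t)\|$. Since $y^\star$ is only $\kappa$-Lipschitz, it asks for a ratio $\rho=\eta_y/\eta_x$ of order $\kappa^2$. We use instead the potential
\begin{equation}\label{eq:V}
V(z):=\min_{x'}\max_{y'}\Big\{F(x',y')+\frac\lambda2\|x'-x\|^2+\frac\lambda{2\rho}\|y'-y\|^2\Big\}.
\end{equation}
The use of an envelope as a potential follows Davis and Drusvyatskiy~\cite{DD}. The function $V$ differs from the saddle envelope of~\cite{GLWM} in the sign of the last term. The inner problem remains strongly concave when $\rho>\lambda/\mu$.

Let $G(z)$ be $\lambda$ times the weighted distance from $z$ to the saddle point in~\eqref{eq:V}. We show that a step of \SGDA{} decreases $V$ by about $\eta_xG^2$, up to noise. After $n$ steps of total primal length $\tau=n\eta_x\ge1/\lambda$, a typical iterate has
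\[
G\lesssim\sqrt{\Delta/\tau}+\sigma\sqrt{\lambda\tau\rho}\;n^{-1/q}.
\]
Stage $0$ takes $\lambda\asymp L$ and $\rho\asymp\kappa$, and this produces the leading term of~\eqref{eq:main}.

\paragraph{From the envelope to the primal gradient}
A small $G$ implies a small $\cG$ once $\lambda\asymp\kappa L$. The later stages raise $\lambda$ to this value. They start close to a point with a small primal subgradient, so they need only a short total length $\tau$. The geometric growth of $\lambda$ is in the spirit of recursive regularization~\cite{AZ}, although we never change the objective.

Losing a constant factor in each stage would cost a power of $\kappa$. We therefore prove that stage $k$ increases $G$ by a factor of at most $1+\mathcal O(\sqrt{\theta_k})$, plus an error $\mathcal O(\sqrt{\theta_k}\,\eps)$. These losses are summable. The noise costs of the stages $k\ge2$ also form a geometric series, whose sum is $\mathcal O((\kappa\sigma/\eps)^q)$.

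\section{Lower bounds for \SGDA{} with arbitrary schedules}\label{sec:lower}

\subsection{Matching lower bounds}
In this section $r=h=0$.

\begin{definition}\label{def:schedule}
A \emph{schedule with budget $N$} is a sequence $(\eta_{x,t},\eta_{y,t},B_t)_{t<n}$ with $\eta_{x,t},\eta_{y,t}\ge0$, integers $B_t\ge1$ and $\sum_tB_t\le N$. The sequence and its length may be random, provided that they are independent of the oracle samples.

Fix $p,L,\mu,\Delta,\sigma$. We write $\#\textsc{Grad}(\eps)$ for the least $N$ for which some schedule with budget $N$, together with some rule that selects an iterate $x_{\rm out}$ from the observed run, achieves $\E\|\nabla\Phi(x_{\rm out})\|\le\eps$ on every instance satisfying Assumptions~\ref{as:f} and~\ref{as:noise}.
\end{definition}

The step sizes need not be small or monotone, and their ratio may vary freely. Since zero steps are allowed, the definition also covers alternating \SGDA{} and nested loops with many ascent steps per descent step.

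\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,c>0$ and a constant $c_p>0$ depending only on $p$ such that the following holds. Let $\kappa\ge\kappa_0$, $0<\eps\le c\sqrt{L\Delta}$ and $N\ge1$.
\begin{enumerate}
\item[(a)] If $N\le c_p(\sigma\sqrt{\kappa L\Delta}/\eps^2)^q$, there is an instance satisfying Assumptions~\ref{as:f} and~\ref{as:noise} on which every schedule with budget $N$ has
\[
\Prob\Big(\min_{0\le t\le n}\|\nabla\Phi(x_t)\|\ge2\eps\Big)\ge\frac34 .
\]
In this instance $y_0=y^\star(x_0)$, and the gradients with respect to $x$ are exact.
\item[(b)] If $N\le c_p(\kappa\sigma/\eps)^q$, then every algorithm that uses at most $N$ stochastic gradients has $\E\|\nabla\Phi(x_{\rm out})\|\ge3\eps$ on some instance satisfying Assumptions~\ref{as:f} and~\ref{as:noise}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $\sigma\ge\eps$ and $\eps^2\le L\Delta$, the last two terms of~\eqref{eq:main} are dominated by the first, because $q\ge2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the complexity of \SGDA.

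\begin{corollary}\label{cor:exact}
For $p\in(1,2]$, $\kappa\ge\kappa_0$ and $0<\eps\le\min\{\sigma,c\sqrt{L\Delta}\}$,
\[
\#\textsc{Grad}(\eps)\asymp\Big(\frac{\sigma\sqrt{\kappa L\Delta}}{\eps^2}+\frac{\kappa\sigma}{\eps}\Big)^{\frac p{p-1}} .
\]
\end{corollary}

\paragraph{Comparison with related work}
Part (a) bounds the best iterate, so it also bounds the averaged criterion of~\cite{ZXJ}. It proves their conjecture for every batch size. For $p<2$ and small $\eps$, it exceeds the upper bounds of the modified methods in Table~\ref{tab:main}. Hence no schedule can replace gradient modification at high accuracy, even if only the maximizing player is noisy.

\subsection{Proof sketch of Theorem~\ref{thm:lower}(a)}
\paragraph{Removing the batch sizes}
A Cauchy variable of scale $b$, truncated at $4bN$, has $L^p$ norm $\mathcal O(bN^{1/q})$. With constant probability the truncation affects none of the $N$ samples. An average of independent Cauchy variables has the same law as one of them, so batching does not reduce this noise.

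\paragraph{Sleeping cells}
The instance is a sum of functions of disjoint sets of variables, which we call cells. All cells but one start asleep, at a global minimum of their primal function. A dual jump of size about $\sqrt m$ drags a primal coordinate up a slope of height about $m$ and wakes the cell. The cell then keeps a large gradient until \SGDA{} has traversed a chain of $m$ links. The chain is a zero-chain in the sense of~\cite{CDHS}.

Each link requires one \emph{round}, which consists of dual steps of total size $1/2$ followed by primal steps of total size $1$. The same steps also transmit a dual jump to the primal variable. So in each round a cell of length $m$ wakes with probability of order $b/\sqrt m$. If $b$ is a large multiple of $m^{-1/2}$, a longer cell is likely to wake before the current one is finished, and this repeats for the whole run. We take $m\asymp L\Delta/\eps^2$. Stretching the dual variable to obtain condition number $\kappa$ divides the required noise by $\sqrt\kappa$.

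\section{Conclusion and Future work}
We determined the sample complexity of unmodified \SGDA{} for heavy-tailed NC-SC problems when $\sigma\ge\eps$. The correct exponent of the condition number in the leading term is $p/(2(p-1))$, and the exponent $2p/(p-1)$ of $1/\eps$ cannot be lowered by any schedule.

The results have limits. Our schedule uses the problem parameters, and its constants are not optimized. We do not claim that the noise-free terms of~\eqref{eq:main} are tight. The lower bound uses a dimension that grows with $N$ and a noise direction that depends on the query point. It does not cover momentum, negative steps, or steps adapted to the observed gradients. For constant steps and $p<2$, we only place the leading exponent of $\kappa$ between $q/2$ and $q$. Finding that exponent, and treating all methods that are linear in the gradients, are natural next problems.

\appendix

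\section{Missing proofs in Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Additional notations}
We first study one stage, with batch size one and constant steps $\eta_x=\eta$ and $\eta_y=\rho\eta$. We assume that
\begin{equation}\label{eq:adm}
0<\theta\le1,\qquad\lambda\ge\frac{6L}\theta,\qquad\rho\ge\frac{4\lambda}{\mu\theta^2},\qquad\rho\eta\le\frac1{32L}.
\end{equation}
These conditions imply $\rho\ge1$, $\mu\ge4\lambda/\rho$ and $\eta\lambda\le\theta^2/128$. Define the inner product
\[
\ir z{z'}:=\langle x,x'\rangle+\rho^{-1}\langle y,y'\rangle,
\]
with norm $\nr\cdot$, and the operators
\[
\cM(z):=\big(\nabla_xf(z),-\rho\nabla_yf(z)\big),\qquad\cA(z):=\partial r(x)\times\rho\,\partial h(y).
\]
The operator $\cA$ is monotone for this inner product. One step of \SGDA{} reads
\[
z^+=z-\eta\big(\cM(z)+\zeta+a^+\big),\qquad a^+\in\cA(z^+),
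\]
where $\zeta:=\big(g_x-\nabla_xf(z),\,-\rho(g_y-\nabla_yf(z))\big)$. Given the past, $\zeta$ has mean zero and $\nr\zeta$ has $L^p$ norm at most $2\sqrt\rho\,\sigma$. For a stage of $n$ steps we put
\[
\tau:=n\eta,\qquad\nu:=2\sqrt\rho\,\sigma\,n^{-1/q}.
\]

The objective in~\eqref{eq:V}, taken over $\dom r\times\dom h$, is strongly convex in $x'$ and strongly concave in $y'$. It therefore has a unique saddle point $\hat z=(\hat x,\hat y)$. Its optimality conditions and value are
\begin{equation}\label{eq:opt}
\lambda\big(x-\hat x,\,-(y-\hat y)\big)\in(\cM+\cA)(\hat z),\qquad V(z)=F(\hat z)+\frac\lambda2\nr{z-\hat z}^2 .
\end{equation}
We define $G(z):=\lambda\nr{z-\hat z}$. Dropping the last term in~\eqref{eq:V} gives
\begin{equation}\label{eq:Vlow}
V(z)\ge\min_{x'}\Big\{\Psi(x')+\frac\lambda2\|x'-x\|^2\Big\}\ge\inf\Psi .
\end{equation}

An \emph{anchor} is a pair $(\bar z,g)$ with $\bar z=(\bar x,y^\star(\bar x))$ and $g\in\nabla\Phi(\bar x)+\partial r(\bar x)$. Every anchor satisfies $(g,0)\in(\cM+\cA)(\bar z)$, whatever the value of $\rho$.

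\begin{lemma}\label{lem:basic}
Assume~\eqref{eq:adm}. Let $v'\in(\cM+\cA)(z')$ and $d=(d_x,d_y):=z-z'$. Every $v\in(\cM+\cA)(z)$ satisfies
\begin{equation}\label{eq:mono}
\ir{v-v'}d\ge-L\|d_x\|^2+\mu\|d_y\|^2 .
\end{equation}
Moreover, one step of \SGDA{} from any point $z$ satisfies
\begin{equation}\label{eq:basic}
\nr{z^+-z'}^2+\frac12\nr{z^+-z}^2\le(1+3\eta L)\nr d^2-\eta\mu\|d_y\|^2-2\eta\ir{v'+\zeta}d+8\eta^2\nr{v'}^2+4\eta^2\nr\zeta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D:=\cM(z)-\cM(z')$ and $\mathcal B:=f(x,y)+\langle\nabla_yf(z),y'-y\rangle-f(x,y')$. Since $-f(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex,
\[
\mathcal B\ge\frac\mu2\|d_y\|^2,\qquad\mathcal B\ge\frac1{2L}\|\nabla_yf(x,y)-\nabla_yf(x,y')\|^2 .
\]
Add the four relations
\begin{align*}
\langle\nabla_xf(z),d_x\rangle&\ge f(x,y)-f(x',y)-\tfrac L2\|d_x\|^2,&
-\langle\nabla_yf(z),d_y\rangle&=f(x,y')-f(x,y)+\mathcal B,\\
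-\langle\nabla_xf(z'),d_x\rangle&\ge f(x',y')-f(x,y')-\tfrac L2\|d_x\|^2,&
\langle\nabla_yf(z'),d_y\rangle&\ge f(x',y)-f(x',y')+\tfrac\mu2\|d_y\|^2 .
\end{align*}
The function values cancel, and we get
\begin{equation}\label{eq:D}
\ir Dd\ge-L\|d_x\|^2+\frac\mu2\|d_y\|^2+\mathcal B .
\end{equation}
Together with the monotonicity of $\cA$, this proves~\eqref{eq:mono}.

Next, by passing through the point $(x,y')$,
\[
\nr D^2\le L^2(\|d_x\|^2+\|d_y\|^2)+2\rho L^2\|d_x\|^2+4\rho L\mathcal B\le3\rho L^2\nr d^2+4\rho L\mathcal B .
\]
Since $\rho\eta\le1/(32L)$, it follows that
\begin{equation}\label{eq:D2}
8\eta^2\nr D^2\le\eta L\nr d^2+\eta\mathcal B .
\end{equation}
Let $s:=z^+-z$. The monotonicity of $\cA$ between $z^+$ and $z'$ gives
\[
\nr{d+s}^2=\nr d^2-\nr s^2+2\ir s{d+s}\le\nr d^2-\nr s^2-2\eta\ir{D+v'+\zeta}{d+s}.
\]
By Young's inequality,
\[
-2\eta\ir{D+v'+\zeta}s\le\frac12\nr s^2+8\eta^2\nr D^2+8\eta^2\nr{v'}^2+4\eta^2\nr\zeta^2 .
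\]
Substituting~\eqref{eq:D} and~\eqref{eq:D2} and dropping $-\eta\mathcal B\le0$ proves~\eqref{eq:basic}.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Under~\eqref{eq:adm}, every step satisfies
\[
V(z^+)\le V(z)-\Big(1-\frac\theta2\Big)\eta\,G(z)^2-\eta\ir\zeta{\lambda(z-\hat z)}+2\lambda\eta^2\nr\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $d:=z-\hat z$ and $s:=z^+-z$. The function $y'\mapsto F(\hat x,y')+\frac\lambda{2\rho}\|y'-y\|^2$ is $(3\lambda/\rho)$-strongly concave and is maximized at $\hat y$. With $e:=y'-\hat y$, we also have
\[
\|y'-y^+\|^2-\|y'-y\|^2=\|\hat y-y^+\|^2-\|\hat y-y\|^2-2\langle e,s_y\rangle .
\]
Choosing $x'=\hat x$ in the definition of $V(z^+)$ therefore gives
\begin{align*}
V(z^+)&\le F(\hat z)+\frac\lambda2\nr{z^+-\hat z}^2+\frac\lambda\rho\max_e\Big\{-\langle e,s_y\rangle-\frac32\|e\|^2\Big\}\\
&\le V(z)+\frac\lambda2\Big(\nr{z^+-\hat z}^2+\frac12\nr s^2-\nr d^2\Big).
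\end{align*}
Apply~\eqref{eq:basic} with $z'=\hat z$ and $v'=\lambda(d_x,-d_y)$, as~\eqref{eq:opt} allows. Since $\mu\ge4\lambda/\rho$,
\[
-\eta\mu\|d_y\|^2-2\eta\ir{v'}d\le-2\eta\lambda\nr d^2 .
\]
Also $\nr{v'}=\lambda\nr d$, and~\eqref{eq:adm} gives $3\eta L+8\eta^2\lambda^2\le\theta\eta\lambda$. So the expression in parentheses is at most $-(2-\theta)\eta\lambda\nr d^2-2\eta\ir\zeta d+4\eta^2\nr\zeta^2$, which proves the lemma.
\end{proof}

\begin{lemma}[Anchors]\label{lem:anchor}
Assume~\eqref{eq:adm} and fix $z$.
\begin{enumerate}
\item[(a)] There is an anchor $(\bar z,g)$ with $\|g\|\le\lambda\nr{z-\bar z}\le(1+\theta)G(z)$.
\item[(b)] If $\lambda=6\kappa L$, then $\cG(x)\le4G(z)$.
\item[(c)] For any anchor $(\bar z,g)$, put $P:=\nr{z-\bar z}+\|g\|/\lambda$. Then $G(z)\le3\lambda P$ and
\[
-\|g\|P-LP^2\ \le\ V(z)-\Psi(\bar x)\ \le\ 3G(z)P+LP^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
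Write $d:=z-\hat z$ and $e:=\hat z-\bar z$.

(a) Let $\bar x$ minimize $\Psi+\frac\lambda2\|\cdot-x\|^2$, and let $g:=\lambda(x-\bar x)$. This defines an anchor, and $\|g\|\le\lambda\nr{z-\bar z}$. Since $\lambda d_x-g=-\lambda e_x$, inequality~\eqref{eq:mono} between $\hat z$ and $\bar z$ gives
\[
(\lambda-L)\|e_x\|^2+\mu\|e_y\|^2\le\frac\lambda\rho\|d_y\|\|e_y\|\le\frac\mu2\|e_y\|^2+\frac{\lambda^2}{2\mu\rho}\nr d^2 .
\]
By~\eqref{eq:adm}, this yields $\frac56\lambda\nr e^2\le\frac18\lambda\theta^2\nr d^2$. Hence $\nr e\le\theta\nr d$, and $z-\bar z=d+e$ proves (a).

(b) The function $\cG$ is $6\kappa L$-Lipschitz. Nonexpansiveness of the proximal map gives $\cG(\bar x)\le\|g\|$. For the anchor in (a), we obtain $\cG(x)\le\|g\|+\lambda\|x-\bar x\|=2\|g\|\le4G(z)$.

(c) Substitute $d=(z-\bar z)-e$ into~\eqref{eq:mono} between $\hat z$ and $\bar z$. This gives
\[
(\lambda-L)\|e_x\|^2+(\mu-\lambda/\rho)\|e_y\|^2\le\lambda P\nr e .
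\]
Hence $\nr e\le\frac65P$ and $\nr d\le\frac{11}5P$, so $G(z)\le3\lambda P$.

The function $F(\cdot,\hat y)$ is $L$-weakly convex and has the subgradient $\lambda d_x$ at $\hat x$. Also $F(\bar x,\hat y)\le\Psi(\bar x)$. Therefore
\[
V(z)=F(\hat z)+\frac12G(z)\nr d\le\Psi(\bar x)+G(z)\nr e+\frac L2\nr e^2+\frac12G(z)\nr d ,
\]
and the upper bound follows.

For the lower bound, let $R:=\nr{z-\bar z}$ and $u:=\|x'-x\|$. Weak convexity of $F(\cdot,y^\star(\bar x))$ gives
\[
\Psi(x')\ge F(x',y^\star(\bar x))\ge\Psi(\bar x)-\|g\|(R+u)-LR^2-Lu^2 .
\]
Add $\lambda u^2/2$, use $\lambda/2-L\ge\lambda/3$, and minimize over $u$. By~\eqref{eq:Vlow}, we get $V(z)-\Psi(\bar x)\ge-\|g\|R-LR^2-\|g\|^2/\lambda$, which implies the claim.
\end{proof}

By~\eqref{eq:basic} and Lemma~\ref{lem:anchor}(c), all iterates and all $G_t:=G(z_t)$ have finite $p$-th moments. This justifies moving $L^p$ norms to the left-hand side below. We also use $\|\sqrt W\|_{L^p}\le\Lp W^{1/2}$ for $W\ge0$.

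\begin{lemma}[Search stage]\label{lem:search}
Assume~\eqref{eq:adm} and $\lambda\tau\ge1$, and start from the point $z_0$ of Assumption~\ref{as:f}. If $J$ is independent of the samples and uniform on $\{0,\dots,n-1\}$, then
\[
\Lp{G(z_J)}\lesssim\sqrt{\Delta/\tau}+\sqrt{\lambda\tau}\,\nu .
\]
\end{lemma}

\begin{proof}
Let $\delta:=\|y_0-y^\star(x_0)\|$. Taking $x'=x_0$ in~\eqref{eq:V} gives
\[
V(z_0)\le\Psi(x_0)+\max_{u\ge0}\Big\{-\frac\mu2u^2+\frac\mu8(u+\delta)^2\Big\}\le\Psi(x_0)+\mu\delta^2 .
\]
With~\eqref{eq:Vlow}, this shows $V(z_0)-V(z_n)\le\Delta$. Let $X^2:=\frac1n\sum_{t<n}G_t^2$. Summing Lemma~\ref{lem:descent} and dividing by $\tau$ gives
\[
\frac12X^2\le\frac\Delta\tau+\frac1n\Big|\sum_{t<n}\ir{\zeta_t}{\lambda(z_t-\hat z_t)}\Big|+\frac{2\lambda\tau}{n^2}\sum_{t<n}\nr{\zeta_t}^2 .
\]
Take square roots and then $L^p$ norms. Lemma~\ref{lem:noise} yields
\[
\Lp X\lesssim\sqrt{\Delta/\tau}+\sqrt{\nu\Lp X}+\sqrt{\lambda\tau}\,\nu .
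\]
Young's inequality absorbs the middle term. Finally, $\Lp{G(z_J)}\le\Lp X$ because $p\le2$.
\end{proof}

In the next lemma, it is essential that the coefficient of $\|g\|$ tends to one as $\theta\to0$.

\begin{lemma}[Refinement stage]\label{lem:refine}
Assume~\eqref{eq:adm} and $6/(\theta\lambda)\le\tau\le\theta/L$. Start from any fixed point $z_0\in\dom r\times\dom h$, and let $(\bar z,g)$ be any anchor. If $J$ is independent of the samples and uniform on the integers in $(\theta n/2,n)$, then
\[
\Lp{G(z_J)}\le(1+C\sqrt\theta)\,\|g\|+\frac{C\nr{z_0-\bar z}}{\sqrt\theta\,\tau}+\frac{C\sqrt{\lambda\tau}}\theta\,\nu .
\]
\end{lemma}

\begin{proof}
Write $\gamma:=\|g\|$, $R_t:=\nr{z_t-\bar z}$, $P_t:=R_t+\gamma/\lambda$ and $b:=\lfloor\theta n/2\rfloor$. We have $n=\lambda\tau/(\lambda\eta)\ge768/\theta^3$, and so $b\ge\theta n/4$.

\emph{Step 1: distance to the anchor.} Define $Y\ge0$ by
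\[
Y^2:=R_0^2+8n\eta^2\gamma^2+2\eta\max_{j\le n}\Big|\sum_{t<j}\ir{\zeta_t}{z_t-\bar z}\Big|+4\eta^2\sum_{t<n}\nr{\zeta_t}^2 .
\]
Summing~\eqref{eq:basic} with $z'=\bar z$ and $v'=(g,0)$ shows that $R_j\le\bar R_j$, where
\[
\bar R_j^2:=Y^2+\sum_{t<j}\big(3\eta LR_t^2+2\eta\gamma R_t\big).
\]
It follows that $\bar R_{j+1}\le(1+\frac32\eta L)\bar R_j+\eta\gamma$. Since $L\tau\le\theta$ and $e^{3\theta/2}\le1+4\theta$,
\begin{equation}\label{eq:R}
R_j\le(1+4\theta)(Y+j\eta\gamma),\qquad0\le j\le n .
\end{equation}
Lemma~\ref{lem:noise} and~\eqref{eq:R} now give
\[
\Lp Y\le R_0+\theta\tau\gamma+C\sqrt{\tau\nu\,(\Lp Y+\tau\gamma)}+2\tau\nu .
\]
The third term is at most $\frac\theta2(\Lp Y+\tau\gamma)+C\tau\nu/\theta$. Hence $Z:=Y/\tau+\theta\gamma$ satisfies
\begin{equation}\label{eq:Z}
\Lp Z\lesssim\theta\gamma+R_0/\tau+\nu/\theta .
\end{equation}
From~\eqref{eq:R} and $\gamma/\lambda\le\theta\tau\gamma/6$, we also get
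\begin{equation}\label{eq:P}
P_t\le5\tau Z\quad(t\le b),\qquad P_n\le\tau(\gamma+5Z).
\end{equation}

\emph{Step 2: weighted descent.} Let $W_t:=V(z_t)-\Psi(\bar x)$ and $w_t:=\min\{1,t/b\}$. Multiply Lemma~\ref{lem:descent} by $w_t^2/\tau$ and sum by parts:
\begin{equation}\label{eq:weighted}
\Big(1-\frac\theta2\Big)\frac1n\sum_{t<n}w_t^2G_t^2\le\sum_{t=1}^b(w_t^2-w_{t-1}^2)\frac{W_t}\tau-\frac{W_n}\tau+|M|+\frac{2\lambda\tau}{n^2}\sum_{t<n}\nr{\zeta_t}^2 ,
\end{equation}
where $M:=\frac1n\sum_{t<n}\ir{\zeta_t}{w_t^2\lambda(z_t-\hat z_t)}$. By Lemma~\ref{lem:anchor}(c), \eqref{eq:P} and $L\tau\le\theta$,
\[
-\frac{W_n}\tau\le(1+\theta)(\gamma+5Z)^2,\qquad\frac{W_t}\tau\le15ZG_t+25Z^2\quad(t\le b).
\]
The increments $w_t^2-w_{t-1}^2$ lie in $[0,2w_t/b]$ and sum to one. So the first sum on the right of~\eqref{eq:weighted} is at most
\[
\frac{30Z}b\sum_{t=1}^bw_tG_t+25Z^2\le\frac1{4n}\sum_{t=1}^bw_t^2G_t^2+\frac{CZ^2}\theta ,
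\]
where we used Young's inequality and $n/b\le4/\theta$. Define
\[
X^2:=\frac1{2n}\sum_{t=1}^bw_t^2G_t^2+\frac1n\sum_{t=b+1}^{n-1}G_t^2 .
\]
Because $1-\theta/2\ge1/2$, inequality~\eqref{eq:weighted} implies
\begin{equation}\label{eq:X}
\Big(1-\frac\theta2\Big)X^2\le(1+\theta)(\gamma+5Z)^2+\frac{CZ^2}\theta+|M|+\frac{2\lambda\tau}{n^2}\sum_{t<n}\nr{\zeta_t}^2 .
\end{equation}

\emph{Step 3: moments.} We have $\frac1n\sum_{t<n}w_t^4G_t^2\le2X^2$, so Lemma~\ref{lem:noise} gives $\Lp M\lesssim\nu\Lp X$. Take square roots and $L^p$ norms in~\eqref{eq:X}, and use $(1-\theta/2)^{-1}\le1+\theta$:
\[
\Lp X\le(1+\theta)\gamma+\frac C{\sqrt\theta}\Lp Z+C\sqrt{\nu\Lp X}+C\sqrt{\lambda\tau}\,\nu .
\]
The third term is at most $\frac\theta2\Lp X+C\nu/\theta$. Insert~\eqref{eq:Z} and note that $\theta^{-3/2}\le\sqrt{\lambda\tau}/\theta$. This proves the stated bound for $\Lp X$.

The index $J$ is uniform on $\{b+1,\dots,n-1\}$, a set with at least $(1-3\theta/4)n$ elements. Since $p\le2$, we get $\Lp{G(z_J)}\le(1+3\theta)\Lp X$, and the lemma follows.
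\end{proof}

\subsubsection{Proof of the complexity bound}
By the choice of $K$, we have $\kappa^{-1/10}\le a_1<2\kappa^{-1/10}$ and $a_K=1$.

\paragraph{The hypotheses hold}
The last two conditions in~\eqref{eq:adm} follow from~\eqref{eq:lengths}. For the remaining conditions:
\begin{itemize}
\item Stage $0$ has $\lambda_0=6L$ and $\lambda_0\tau_0=6Q\ge1$.
\item Stage $1$ has $\lambda_1\ge6L$ and $\tau_1=1/L$.
\item For $k\ge2$, we have $\lambda_k\tau_k=6/\theta_k$. The inequality $\kappa a_k^{10}\ge1$ gives $L\tau_k\le\theta_k$ and $\lambda_k\ge6L/\theta_k$.
\end{itemize}
So Lemma~\ref{lem:search} applies to stage $0$, and Lemma~\ref{lem:refine} applies to the others. The ratios are $\rho_0=24\kappa$, $\rho_1=24\kappa^2a_1^8$ and $\rho_k=24\kappa^2a_k^6$ for $k\ge2$. They are nondecreasing, so $\|\cdot\|_{\rho_k}\le\|\cdot\|_{\rho_{k-1}}$.

\paragraph{Accuracy}
Let $z^{(k)}$ be the last point of stage $k$, and let $G^{(k)}$ be the value of $G$ there, computed with $(\lambda_k,\rho_k)$. Lemma~\ref{lem:search} and~\eqref{eq:lengths} give $\|G^{(0)}\|_{L^p}\lesssim\eps$.

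Let $k\ge1$ and condition on the run up to $z^{(k-1)}$. Lemma~\ref{lem:anchor}(a), with the parameters of stage $k-1$, provides an anchor with
\[
\|g\|\le(1+\theta_{k-1})G^{(k-1)},\qquad\|z^{(k-1)}-\bar z\|_{\rho_k}\le(1+\theta_{k-1})G^{(k-1)}/\lambda_{k-1}.
\]
We have $\lambda_0\tau_1=6$, and $\lambda_{k-1}\tau_k=6/(256\,\theta_k)$ for $k\ge2$. Thus $1/(\sqrt{\theta_k}\,\lambda_{k-1}\tau_k)\lesssim\sqrt{\theta_k}$. By~\eqref{eq:lengths}, the noise term in Lemma~\ref{lem:refine} is at most $C\sqrt{\theta_k}\,\eps$. That lemma and Minkowski's inequality give
\[
\|G^{(k)}\|_{L^p}\le(1+\theta_{k-1})(1+C\sqrt{\theta_k})\,\|G^{(k-1)}\|_{L^p}+C\sqrt{\theta_k}\,\eps .
\]
Since $\sum_{k=0}^K\sqrt{\theta_k}\le6$, we obtain $\|G^{(K)}\|_{L^p}\lesssim\eps$. As $\lambda_K=6\kappa L$, Lemma~\ref{lem:anchor}(b) yields $\Lp{\cG(x_{\rm out})}\lesssim\eps$.

\paragraph{Cost}
The two quantities in~\eqref{eq:lengths} take the following values.
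\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&k=0&k=1&2\le k\le K\\\hline
L\rho_k\tau_k&24\kappa Q&24\kappa^2a_1^8&24\kappa a_k^{-3}\\
\theta_k^{-3/2}\sqrt{\lambda_k\tau_k\rho_k}&12\sqrt{\kappa Q}&12\kappa^{3/2}a_1^8&12\kappa a_k
\end{array}
\]
The first row sums to $\mathcal O(\kappa Q+\kappa^{13/10})$. The $q$-th powers of the second row sum to $\mathcal O((\kappa Q)^{q/2}+\kappa^q)$. Since $Q\le2+L\Delta/\eps^2$, this proves~\eqref{eq:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
Take $\theta=1$ and $\rho=24\kappa^2$. Since $\bar n\ge768\kappa^2$, condition~\eqref{eq:adm} holds both for $\lambda=6L$ and for $\lambda=6\kappa L$. Let $G'$ denote $G$ for $\lambda=6L$. Lemma~\ref{lem:search}, applied to all $n$ steps with $\tau=Q/L$, gives
\[
\frac1n\sum_{t<n}\E\,G'(z_t)\lesssim\eps+\kappa\sigma\sqrt Q\,n^{-1/q}\lesssim\eps .
\]

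For the analysis, continue the run for $\bar n$ further steps. Fix $t<n$ and condition on the run up to $z_t$. Take the anchor of Lemma~\ref{lem:anchor}(a) for $\lambda=6L$. Apply Lemma~\ref{lem:refine} to the next $\bar n$ steps, with $\lambda=6\kappa L$ and $\tau=1/L$, and then apply Lemma~\ref{lem:anchor}(b). If $I$ is the set of integers in $(\bar n/2,\bar n)$, we get
\[
\frac1{|I|}\sum_{j\in I}\E\,\cG(x_{t+j})\lesssim\E\,G'(z_t)+\kappa^{3/2}\sigma\bar n^{-1/q}\lesssim\E\,G'(z_t)+\eps .
\]
Sum over $t<n$. Every index in $[\bar n,n)$ receives total weight one on the left, so $\sum_{\bar n\le t<n}\E\,\cG(x_t)\lesssim n\eps$.

For the first $\bar n$ steps, Lemma~\ref{lem:search} with $\lambda=6\kappa L$ and Lemma~\ref{lem:anchor}(b) give
\[
\sum_{t<\bar n}\E\,\cG(x_t)\lesssim\bar n(\sqrt{L\Delta}+\eps)\lesssim\bar n\sqrt Q\,\eps\le n\eps .
\]
Adding the two sums proves the accuracy claim. The bound on $n$ follows from its definition.\hfill$\square$

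\section{Missing proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
We work with a normalized instance and rescale it at the end.

\paragraph{The cells}
Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Fix a smooth compactly supported function $\varphi:\R\to[0,2]$ with $\varphi=2$ on $[0,2]$ and $|\varphi'|\le1/4$. Put
\[
\psi(t):=-\int_t^\infty\varphi,\qquad c_\psi:=\int_\R\varphi .
\]
Then $\psi'=\varphi$ and $-c_\psi\le\psi\le0$. Choose $c_0\in(0,1/2]$ with $c_0c_\psi\sup|\chi''|\le1/4$.

A \emph{cell of length $m\ge1$} has primal variables $u\in\R$ and $v=(v_0,\dots,v_m)$, and dual variables $\omega\in\R$ and $w=(w_0,\dots,w_m)$. With the convention $v_{-1}:=2$, its objective $H_m$ is defined by
\begin{align*}
\Gamma_m(v,w)&:=\sum_{i=0}^m\big[c_\psi+\chi(v_{i-1})\psi(w_i)-c_0\chi(w_i)\psi(v_i)\big],\\
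H_m(u,v;\omega,w)&:=\chi\Big(\frac u{\sqrt m}\Big)\Gamma_m(v,w)+\frac14(\omega-u)_+^2-\frac12\omega^2-\frac12\|w\|^2 .
\end{align*}
Let $\Phi_m(u,v):=\max_{\omega,w}H_m$. The cell is \emph{awake} if $u\ge2\sqrt m$. Writing $\chi_u:=\chi(u/\sqrt m)$, the partial derivatives are
\begin{align}
-\partial_uH_m&=\tfrac12(\omega-u)_+-m^{-1/2}\chi'(u/\sqrt m)\,\Gamma_m,\label{eq:du}\\
-\partial_{v_i}H_m&=\chi_u\big[c_0\chi(w_i)\varphi(v_i)-\chi'(v_i)\psi(w_{i+1})\big]\ \ge0,\label{eq:dv}\\
\partial_\omega H_m&=-\omega+\tfrac12(\omega-u)_+,\label{eq:domega}\\
\partial_{w_i}H_m&=-w_i+\chi_u\big[\chi(v_{i-1})\varphi(w_i)-c_0\chi'(w_i)\psi(v_i)\big].\label{eq:dw}
\end{align}
The term with $w_{i+1}$ is absent for $i=m$.

\begin{lemma}\label{lem:cell}
There is an absolute constant $\ell\ge1$ such that, for every $m\ge1$:
\begin{enumerate}
\item[(a)] $H_m$ is $\ell$-smooth and $\frac12$-strongly concave in $(\omega,w)$. Moreover, $0\le\Gamma_m\le\ell m$ and $0\le m^{-1/2}\chi'(u/\sqrt m)\Gamma_m\le\ell\sqrt m$.
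\item[(b)] $\Phi_m\ge0$. At the origin, $\nabla H_m=0$ and $\Phi_m=0$. At $(u,v)=(2\sqrt m,0)$, the maximizer is $\omega=0$, $w=(2,0,\dots,0)$, and $\Phi_m\le\ell m$.
\item[(c)] If the cell is awake, $v\ge0$ and $v_m\le1$, then $\|\nabla\Phi_m(u,v)\|\ge2c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each summand of $\Gamma_m$ is nonnegative and bounded, involves at most three variables, and has bounded first and second derivatives. Each variable occurs in at most two summands. Hence $\Gamma_m=\mathcal O(m)$, $\|\nabla\Gamma_m\|=\mathcal O(\sqrt m)$ and $\|\nabla^2\Gamma_m\|=\mathcal O(1)$, with absolute constants.

Each derivative of $\chi_u$ contributes a factor $m^{-1/2}$, so $\chi_u\Gamma_m$ has a Hessian bounded independently of $m$. The other terms of $H_m$ have Lipschitz gradients.

For fixed $(u,v)$, the function $H_m$ is separable in the dual coordinates. The slope of~\eqref{eq:domega} in $\omega$ is at most $-\frac12$. The slope of~\eqref{eq:dw} in $w_i$ is at most $-1+\frac14+\frac14=-\frac12$.

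(b) We have $\Phi_m(u,v)\ge H_m(u,v;0,0)\ge0$. The other claims follow by substituting the stated points into~\eqref{eq:du}--\eqref{eq:dw}.

(c) Let $i\ge0$ be the first index with $v_i<2$. Then $\chi_u=\chi(v_{i-1})=1$, so~\eqref{eq:dw} vanishes at $w_i=2$. Thus the maximizer has $w_i=2$. Danskin's theorem and~\eqref{eq:dv} give $-\partial_{v_i}\Phi_m\ge c_0\chi(2)\varphi(v_i)=2c_0$.
\end{proof}

\paragraph{The hard instance}
Fix integers $m_0\ge96$ and $N\ge1$. Let $m_k:=4^km_0$, and let $\bar k\ge1$ be the least index with $m_{\bar k}\ge N$. The function $\cH$ is the sum of the following cells, each with its own variables:
\begin{itemize}
\item one \emph{initial cell} of length $m_0$, started at $(u,v)=(2\sqrt{m_0},0)$ with its dual variables at their maximizer;
\item $N$ \emph{groups}, each containing one cell of length $m_k$ for every $k=1,\dots,\bar k$, all started at the origin.
\end{itemize}
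By Lemma~\ref{lem:cell}, $\cH$ is $\ell$-smooth and $\frac12$-strongly concave in the dual variables. Its primal function is the sum of those of the cells. The initial primal gap is at most $\ell m_0$, and the initial dual point is optimal.

Given a query point $z$, find the first group whose coordinates all vanish. Let $e(z)$ have the entry $2^{-k/2}$ at the $\omega$-coordinate of the $k$-th cell of that group, and zeros elsewhere. If there is no such group, let $e(z)=0$. In both cases $\|e(z)\|\le1$. The oracle returns
\[
\nabla\cH(z)+\xi\,e(z),
\]
where $\xi$ is a symmetric scalar variable specified later.

\paragraph{Necessary definitions}
Condition on the schedule. It has $n\le N$ steps. Denote its primal steps by $\alpha_t\ge0$ and its dual steps by $\beta_t\ge0$. Three facts hold on every run.
\begin{itemize}
\item A cell at the origin stays there until it receives noise. Each step sends noise to only one group, so a vanishing group exists at every step. A cell away from the origin receives no noise.
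\item By~\eqref{eq:dv}, every $v_i$ is nondecreasing in time. Hence $v\ge0$.
\item By~\eqref{eq:du}, $u$ cannot decrease when $u\ge2\sqrt m$. Hence an awake cell stays awake.
\end{itemize}
Set $T_0:=0$ and, for $j\ge1$,
\[
S_j:=\min\Big\{s\le n:\sum_{T_{j-1}\le t<s}\beta_t\ge\frac12\Big\},\qquad
T_j:=\min\Big\{s\le n:\sum_{S_j\le t<s}\alpha_t\ge1\Big\},
\]
with $\min\varnothing:=\infty$. \emph{Round $j$} consists of the steps in $[T_{j-1},T_j)$. A completed round has at least two steps.

\begin{lemma}[One link per round]\label{lem:progress}
In every cell of length $m$, we have $v_m\le1$ at all times $t<T_m$.
\end{lemma}

\begin{proof}
Let $t_i$ be the first time at which $v_i>1$. We prove $t_i\ge T_i$ by induction. The case $i=0$ is trivial. Let $i\ge1$ and suppose that $t_i<\infty$.

By~\eqref{eq:dv}, $v_i$ stays at zero as long as $w_i\le1$. So there is a first time $s<t_i$ at which $w_i>1$, and $v_i=0$ at that time. By~\eqref{eq:dw}, $w_i$ stays at zero as long as $v_{i-1}\le1$. So $t_{i-1}<s$, and $w_i=0$ at time $t_{i-1}$.

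For $w_i\in[0,1]$, the update is $w_i^+=(1-\beta_t)w_i+2\beta_t\chi_u\chi(v_{i-1})$. If $\sum_{t_{i-1}\le t<s}\beta_t\le\frac12$, this keeps $w_i$ in $[0,1]$ up to and including time $s$, a contradiction. Since $t_{i-1}\ge T_{i-1}$, we conclude that $S_i\le s$.

While $v_i\le1$, step $t$ increases $v_i$ by at most $2c_0\alpha_t\le\alpha_t$. Hence $\sum_{s\le t<t_i}\alpha_t>1$, and so $T_i\le t_i$.
\end{proof}

\begin{lemma}[Every round transmits jumps]\label{lem:wake}
Let $C_1:=8(1+\ell)$ and suppose that $T_j\le n$. There are numbers $\pi_s\in[0,1]$ for $T_{j-1}\le s<T_j$, depending only on the schedule, such that $\sum_s\pi_s\ge\frac12$ and the following holds. Suppose that a cell of length $m$ is at the origin at time $s$, and that the noise $\zeta$ in its $\omega$-coordinate at step $s$ satisfies $\pi_s\zeta\ge C_1\sqrt m$. Then the cell is awake at time $T_j$.
\end{lemma}

\begin{proof}
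Choose numbers $\alpha_t'\in[0,\alpha_t]$ that vanish outside $[S_j,T_j)$ and sum to one. For $s$ in round $j$, define
\[
I_s:=\Big\{t:\ s<t<T_j,\ \sum_{s<i<t}\beta_i\le\frac12\Big\},\qquad
A_s:=\sum_{t\in I_s}\alpha_t',\qquad\pi_s:=A_s\min\{1,\beta_s\}.
\]
Then $A_s,\pi_s\in[0,1]$.

Fix $t\in[S_j,T_j)$. The indices $s$ of round $j$ with $t\in I_s$ form an interval $[s_0,t)$. If $s_0=T_{j-1}$, then $\sum_{s_0\le s<t}\beta_s\ge\frac12$ because $t\ge S_j$. If $s_0>T_{j-1}$, the same inequality holds because $t\notin I_{s_0-1}$. It remains true with $\min\{1,\beta_s\}$ in place of $\beta_s$. Multiplying by $\alpha_t'$ and summing over $t$ gives $\sum_s\pi_s\ge\frac12$.

Now suppose that $\pi_s\zeta\ge C_1\sqrt m$, and let $D:=\beta_s\zeta$. Then $D\ge A_sD\ge C_1\sqrt m$, and $I_s$ is a nonempty interval that starts at $s+1$. At time $s+1$ the cell has $u=0$ and $\omega=D$.

While $\omega>0$, the cell receives no noise, and~\eqref{eq:domega} gives $\omega^+\ge(1-\beta_t)\omega$. Hence $\omega\ge D/2$ at every time in $I_s$. If the cell is not yet awake at such a time, then~\eqref{eq:du} and Lemma~\ref{lem:cell}(a) give
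\[
-\partial_uH_m\ge D/4-\sqrt m-\ell\sqrt m\ge D/8 .
\]
So either the cell is awake at some time in $I_s$, or after the last step in $I_s$ it has $u\ge A_sD/8\ge2\sqrt m$. In both cases it is awake at time $T_j$.
\end{proof}

\subsubsection{Proof of the complexity bound}

\paragraph{The noise}
Let $\xi^\circ$ be a centered Cauchy variable of scale $b:=96C_1/\sqrt{m_0}$, and set $\xi:=\xi^\circ\mathbf 1\{|\xi^\circ|\le4bN\}$. Then $\E\xi=0$. The density of $|\xi^\circ|$ at $t$ is at most $2b/(\pi t^2)$, so
\begin{equation}\label{eq:cauchy}
\E|\xi|^p\le\frac{2b\,(4bN)^{p-1}}{\pi(p-1)}\le\frac{3\,b^pN^{p-1}}{p-1},\qquad
\Prob(\xi\ne\xi^\circ)\le\frac1{2\pi N}.
\end{equation}
With probability at least $0.84$, none of the samples in the run is truncated.

Let $\bar\xi_s$ be the average of the untruncated samples in batch $s$. By stability of the Cauchy law, the $\bar\xi_s$ are independent Cauchy variables of scale $b$, for any batch sizes. For $t>0$,
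\[
\Prob(\bar\xi_s\ge t)=\frac1\pi\arctan\frac bt\ge\frac14\min\Big\{1,\frac bt\Big\}.
\]

\paragraph{A longer cell wakes in time}
Consider any $k\in\{1,\dots,\bar k\}$ with $T_{m_{k-1}}\le n$. Let $\mathcal E_k$ be the event that some step $s<T_{m_{k-1}}$ satisfies
\[
2^{-k/2}\pi_s\bar\xi_s\ge C_1\sqrt{m_k}.
\]
Since $m_0\ge96$, a given step $s$ satisfies this with probability at least $24\cdot2^{-3k/2}\pi_s/m_0$. By Lemma~\ref{lem:wake}, the numbers $\pi_s$ in the first $m_{k-1}$ rounds sum to at least $m_{k-1}/2=4^km_0/8$. Independence gives
\[
\Prob(\mathcal E_k^c)\le\exp(-3\cdot2^{k/2}).
\]
These bounds sum to less than $0.02$. So, with probability at least $3/4$, no sample is truncated and all these events occur. We work on this event.

Fix $t\le n$, and let $k\ge0$ be the least index with $t<T_{m_k}$. Then $k\le\bar k$, because $N$ steps cannot complete $m_{\bar k}\ge N$ rounds. We claim that some cell of length $m_k$ is awake at time $t$. For $k=0$, this is the initial cell. For $k\ge1$, we have $T_{m_{k-1}}\le t$, and the claim follows from $\mathcal E_k$ and Lemma~\ref{lem:wake}.

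By Lemma~\ref{lem:progress}, that cell has $v_{m_k}\le1$ at time $t$. By Lemma~\ref{lem:cell}(c), the gradient of the primal function of $\cH$ has norm at least $2c_0$ at time $t$. This holds for every $t\le n$. The instance does not depend on the schedule, so the probability bound also holds for random schedules.

\paragraph{Rescaling}
Let $\kappa_0:=2\ell$ and
\[
a:=\frac{\ell\eps}{c_0L},\qquad A:=\frac{a\eps}{c_0},\qquad a':=\sqrt{\frac A{2\mu}},\qquad
m_0:=\Big\lfloor\frac\Delta{A\ell}\Big\rfloor,\qquad f(x,y):=A\,\cH\Big(\frac xa,\frac y{a'}\Big).
\]
Rescale the starting point and the oracle in the same way. We have $(a'/a)^2=\kappa/(2\ell)\ge1$. Hence $f$ has smoothness constant at most $A\ell/a^2=L$, and it is strongly concave in $y$ with modulus $A/(2a'^2)=\mu$.

The initial gap is at most $A\ell m_0\le\Delta$. For a small enough absolute constant $c\le1$, the condition $\eps\le c\sqrt{L\Delta}$ ensures that $m_0\ge96$ and $m_0\asymp L\Delta/\eps^2$.

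A run of \SGDA{} on $f$ is a run on $\cH$ with $\alpha_t=A\eta_{x,t}/a^2$ and $\beta_t=A\eta_{y,t}/a'^2$. The gradient bound $2c_0$ becomes $2c_0A/a=2\eps$.

The noise lies only in the dual coordinates. By~\eqref{eq:cauchy}, its $L^p$ norm is at most
\[
\frac A{a'}\Lp\xi\lesssim\frac\eps{\sqrt\kappa}\cdot\frac{N^{1/q}}{\sqrt{m_0}}\asymp\frac{\eps^2N^{1/q}}{\sqrt{\kappa L\Delta}} .
\]
This is at most $\sigma$ when $N\le c_p(\sigma\sqrt{\kappa L\Delta}/\eps^2)^q$ and $c_p$ is small enough.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Let $s:=8\eps/\kappa$. On $\R\times\R$, with the origin as the starting point, consider
\[
f_\pm(x,y):=\Big(\frac L2x\pm s\Big)y-\frac\mu2y^2,\qquad\Phi_\pm(x)=\frac1{2\mu}\Big(\frac L2x\pm s\Big)^2 .
\]
Both functions are $L$-smooth because $\kappa\ge2$. The initial quantity in Assumption~\ref{as:f} equals $3s^2/(2\mu)=96\eps^2/(\kappa L)$, which is at most $\Delta$ for small $c$. For every $x$, we have $\Phi_+'(x)-\Phi_-'(x)=8\eps$.

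Let the oracle replace the term $\pm s$ in $\partial_yf_\pm$ by $\pm4Ns\,\xi$, where $\xi$ is Bernoulli with mean $1/(4N)$. This oracle is unbiased. Its $p$-th central moment is at most $2s^p(4N)^{p-1}$, which is at most $\sigma^p$ when $N\le c_p(\kappa\sigma/\eps)^q$.

Run the algorithm on both instances with the same samples and the same internal randomness. With probability at least $3/4$, all samples are zero. The two runs then see the same answers and return the same point. So the two values of $\E|\Phi_\pm'(x_{\rm out})|$ sum to at least $6\eps$, and one of them is at least $3\eps$.\hfill$\square$

\section{Supplementary Lemmas}

\begin{lemma}[von Bahr and Esseen~\cite{vBE}]\label{lem:vbe}
If $X_1,\dots,X_n$ is a real martingale difference sequence in $L^p$ and $1\le p\le2$, then $\E|\sum_tX_t|^p\le2\sum_t\E|X_t|^p$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $\zeta_t$ and $\nu$ be as in Appendix~\ref{app:upper}. Let $e_0,\dots,e_{n-1}$ be random vectors in $L^p$, where $e_t$ is determined before the sample of step $t$ is drawn. Put $U:=(\frac1n\sum_{t<n}\nr{e_t}^2)^{1/2}$. Then
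\[
\Lp{\Big(\sum_{t<n}\nr{\zeta_t}^2\Big)^{1/2}}\le n\nu,\qquad
\Lp{\max_{j\le n}\Big|\sum_{t<j}\ir{\zeta_t}{e_t}\Big|}\le2q\,n\nu\Lp U .
\]
\end{lemma}

\begin{proof}
Let $\bar\sigma:=2\sqrt\rho\,\sigma$, so that $n\nu=\bar\sigma n^{1/p}$. The first bound follows from $(\sum_t\nr{\zeta_t}^2)^{p/2}\le\sum_t\nr{\zeta_t}^p$.

For the second bound, Lemma~\ref{lem:vbe}, the conditional moment bound on $\zeta_t$ and the power mean inequality give
\[
\E\Big|\sum_{t<n}\ir{\zeta_t}{e_t}\Big|^p\le2\bar\sigma^p\sum_{t<n}\E\nr{e_t}^p\le2\bar\sigma^pn\,\E U^p .
\]
Doob's maximal inequality, whose constant in $L^p$ is $q$, completes the proof.
\end{proof}

\end{document}
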